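\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}

\title[Sharp Rates for Cosparse Tomographic Recovery]{Sharp Sampling Rates for
Cosparse Tomographic Recovery in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to a constant factor and in every dimension $D\ge2$, how many weighted
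ray sums are needed to recover all images on $n$ voxels whose gradient has at most $k$
nonzero entries. The answer is $k^{1/D}n^{1-1/D}$. No system of rays does better, even if
the cosupport is known. Parallel projections with randomly perturbed weights attain this
rate. Once $k$ exceeds a power of $\log n$, they attain it stably by total variation
minimization, with no logarithmic loss. For instance, any $M\ge C\log^3n$ lattice
directions in the plane recover all images with $k\le cM^3$, and well-spread directions in
space reach $k\le cM^4$. This removes the independence assumption from the uniqueness
theorem of Deni\c{t}iu, Petra, Schn\"orr and Schn\"orr, and strengthens its conclusion to
recovery by linear programming. Unweighted line sums attain the rate up to one factor
$\log n$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview, Motivation}
A body made of a few homogeneous materials is described by an image $u$ with a sparse
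gradient. Let $u$ live on a grid with $n=d^D$ voxels and $p$ edges. It is called
\emph{$\ell$-cosparse} if $\nabla u$ vanishes on at least $\ell$ edges, that is, if $u$ has
at most $k:=p-\ell$ jumps. Given $m$ tomographic measurements $b=Au$, one tries to find $u$
by the linear program
\begin{equation}\label{eq:TV}
\min_{u'}\ \TV(u')\qquad\text{s.t.}\quad Au'=b,
\end{equation}
possibly with the further constraint $u'\ge0$. We ask how large $m$ must be for this to
succeed for \emph{all} $\ell$-cosparse images.

Deni\c{t}iu, Petra, Schn\"orr and Schn\"orr \cite[Cor.~4.6]{DPSS} proved, for
$D\in\{2,3\}$, that $\ell$-cosparse solutions are unique under a condition of the form
\begin{equation}\label{eq:old}
m\ \ge\ \frac{2k}{D}+O(d^{D-1}).
\end{equation}
Their theorem assumes that the rows of $A$ and $\nabla$ are independent, and they point out
that tomographic matrices violate this assumption \cite[Rem.~4.1]{DPSS}. Moreover, it
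concerns the sparsest solution rather than the solution of \eqref{eq:TV}. The link between
\eqref{eq:old} and linear programming is made by experiments, with binary projection
matrices and with matrices whose nonzero entries are drawn uniformly from $(0.9,1.1)$.

We close both gaps for the perturbed model, and we find that the correct rate for rays
differs from \eqref{eq:old}.

\subsection{Related Work and Contribution}
Condition \eqref{eq:old} comes from dimension counts for unions of subspaces
\cite{LD,NDEG}. Guarantees for \eqref{eq:TV} with $m$ proportional to $k$, up to
logarithms, are known under restricted isometry hypotheses \cite{NW} and for Gaussian
matrices \cite{CX}. For tomographic matrices, similar behaviour has been observed
empirically on random test images \cite{JS,KP}.

Worst-case results for projections are weaker. Classically, $M$ planar projections determine
any set of fewer than $M$ points \cite{Hep}. Sufficiently generic directions determine much
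larger sets \cite{MPS}, but this gives no control over the number of rays. For binary lattice
projections, a lower bound quadratic in $M$ on the support of nullspace vectors was obtained
recently \cite{Quad}. These are statements on uniqueness. For convex programming, Alberti et
al.\ \cite{AFST} recover wavelet-sparse functions from a number of random angles
proportional to the sparsity, up to logarithms. Perturbed sparse matrices were studied by
Khajehnejad et al.\ \cite{KDXH}. Petra and Schn\"orr \cite{PS} applied them to tomography,
obtained average-case thresholds, and left the worst case open.

Our results hold for every $D\ge2$.
\begin{enumerate}[(a)]
\item Every ray matrix needs $m\ge c\,k^{1/D}n^{1-1/D}$ rows (Theorem~\ref{thm:lower}).
Hence \eqref{eq:old} is insufficient for all such matrices when $1\ll k\ll n$.
\item Independence can be replaced by a local dimension count, which is necessary and
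sufficient for generic weights (Proposition~\ref{prop:rado}). It shows that the rate in (a)
suffices for uniqueness, for all $k$ (Theorem~\ref{thm:unique}).
\item Our main result, Theorem~\ref{thm:main}, gives stable recovery by linear programming
at the same rate, within a \emph{constant} factor, from complete perturbed projections. With
$M$ lattice directions it covers $k\le cM^{D+1}$. With $M$ directions and detector cells of
voxel size it covers $k\le cM^D$. Both orders are optimal.
\item Suitably chosen binary line sums lose at most a factor $\log n$
(Theorem~\ref{thm:binary}).
\end{enumerate}
The proof of (c) combines incidence geometry with the small-ball method of Koltchinskii and
Mendelson \cite{KM}. Differences of shifted measurements were used in \cite{NW}, and dyadic
decompositions in \cite{NW,CX}. A direct use of these tools costs logarithms. We avoid them
by testing a vector only on the rays through a small sample of its large entries, and by an
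estimate that improves itself.

\subsection{Organization}
Section~\ref{sec:geo} introduces the imaging geometries and the one incidence bound that we
need. Section~\ref{sec:unique} treats uniqueness, and Section~\ref{sec:LP} treats linear
programming. Section~\ref{sec:concl} discusses the scope of the results.

\subsection{Basic Notation}
Let $V=\{0,\dots,d-1\}^D$ with $d,D\ge2$, and let $E$ be the set of the $p$ edges joining
neighbouring voxels. The gradient $\nabla v\in\R^E$ collects the differences along edges,
and $\TV(v)=\|\nabla v\|_1$. We extend $v\in\R^V$ by zero and write $\bar\nabla v$ for the
gradient of this extension on all of $\Z^D$. The numbers $v_1^*\ge v_2^*\ge\cdots$ are the
$|v_x|$ in decreasing order. We put
\[
\sigma_k(u)=\min_{|\Gamma|\le k}\|(\nabla u)_{E\setminus\Gamma}\|_1,\qquad
\mc W_\Lambda=\{v:(\nabla v)_\Lambda=0\}\quad(\Lambda\subset E).
\]
Throughout, $k=p-\ell\ge1$. Positive constants $c,C$ may change from line to line. They depend
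only on $D$ and, in Section~\ref{sec:LP}, on the perturbation level $\veps$.

\section{Incidence Properties of Tomographic Matrices}\label{sec:geo}

\subsection{Imaging Set-Up}
\begin{definition}
A matrix $A\in\R^{m\times V}$ is a \emph{ray matrix of width $w$} if the support of each row
lies within Euclidean distance $w$ of a straight line.
\end{definition}

A \emph{projection} is a partition of $\Z^D$ into parallel \emph{rays}. We consider two
geometries, each with $M$ projections. To each we attach a number $K$, which will be the
order of the recoverable sparsity, and a number $\delta_0$, which is small if there are many
well-spread directions.

\subsubsection*{(L) Lattice lines}
Take any $M$ pairwise non-parallel primitive vectors $a\in\Z^D$. The rays are the sets
$x+\Z a$. Let $h$ be the largest number of these vectors in a linear hyperplane, so that
$h=1$ if $D=2$. Put
\[
K=M^{D+1},\qquad \delta_0=2h/M.
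\]
The three-dimensional geometries of \cite{DPSS}, and the planar ones with at most four
directions, are of this type.

Our main example is the set $\mc A_L$ of all primitive vectors in $\{1,\dots,L\}^D$. At most
$\sum_{t\ge2}(L/t)^D\le\frac23L^D$ vectors of this cube are not primitive. Hence
$L^D/3\le M\le L^D$, $h\le L^{D-1}$ and $\delta_0\le6/L$. Each ray in direction $a$ that
meets $V$ contains a voxel $x$ with $x-a\notin V$, so there are at most $\|a\|_1d^{D-1}$
such rays.

\subsubsection*{(G) Digital lines}
For each slope $\theta\in\Theta=\{0,\frac1L,\dots,\frac{L-1}L\}^{D-1}$, take the rays
\[
\{(t+\lfloor z\theta\rfloor,z):z\in\Z\},\qquad t\in\Z^{D-1},
\]
where the floor is taken in each coordinate. This is a limited-angle set-up with $M=L^{D-1}$
projections. At most $(2d)^{D-1}$ rays of each projection meet $V$. Put
\[
K=M^D,\qquad\delta_0=4/L.
\]

In both geometries $K\le M^{D+1}$ and $1/M\le\delta_0$. For $\mc A_L$ and for (G), the number
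$m$ of rays meeting $V$ satisfies
\begin{equation}\label{eq:rays}
m\le CK^{1/D}d^{D-1}.
\end{equation}

\begin{definition}
Fix $\veps\in(0,1)$. The \emph{perturbed projection matrix} has one row for each ray $r$
meeting $V$. Its entries are $A_{rx}=1+\veps g_{rx}$ for $x\in r\cap V$ and $A_{rx}=0$
otherwise, where the $g_{rx}$ are independent and uniform on $[-1,1]$.
\end{definition}

This is a ray matrix of width $\sqrt D$. The experiments in \cite{DPSS} use $\veps=0.1$.

\subsection{Voxels on Many Rays}
For a finite set $\mc R$ of rays, let $\nu_{\mc R}(x)$ be the number of its rays that contain
$x$. We use two known results.

\emph{Polynomial partitioning} \cite{GK,KMS}. For finite $U\subset\R^D$ and $s\ge1$, there is a
nonzero polynomial $f$ of degree at most $Cs^{1/D}$ such that each connected component of
$\{f\ne0\}$ contains at most $|U|/s$ points of $U$.

\emph{The Loomis--Whitney inequality} \cite{LW}, after a linear change of variables. Write
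$p_\theta(y',y_D)=y'-y_D\theta$. If the vectors $(\theta^1,1),\dots,(\theta^D,1)$ have
determinant $\Delta\neq0$, then every compact $\Omega\subset\R^D$ satisfies
\[
\operatorname{vol}(\Omega)^{D-1}\le|\Delta|^{-1}\prod_{i=1}^D
\operatorname{vol}(p_{\theta^i}\Omega).
\]

\begin{proposition}\label{prop:rich}
In both geometries, for every finite set $\mc R$ of rays and $\delta_0\le\delta\le1$,
\begin{equation}\label{eq:rich}
\big|\{x\in V:\nu_{\mc R}(x)\ge\delta M\}\big|
\le C\delta^{-D-1}|\mc R|\bigg(\frac1M+\Big(\frac{|\mc R|}{K}\Big)^{1/(D-1)}\bigg).
\end{equation}
\end{proposition}

\begin{remark}
For (L) and $D=2$, this is the Szemer\'edi--Trotter theorem \cite{ST}. Our proof for (L)
follows the method of \cite{GK,KMS}; see \cite{HS} for related bounds in higher dimensions.
For (G) we count transversal tuples, as in multilinear Kakeya theory \cite{BCT}.
\end{remark}

\begin{proof}
Let $U$ be the set on the left of \eqref{eq:rich}.

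\emph{Case} (L). Regard the rays as real lines, and put $t=\delta M\ge2h$. Choose a
partitioning polynomial $f$ of degree $G\le C(1+(|U|/t)^{1/D})$ with at most $t/2$ points of
$U$ in each component. Let $o(x)$ be the order of vanishing of $f$ at $x$, and let $o(r)$ be
the minimum of $o$ on the line $r$.

We mark some of the incidences $(x,r)$ with $r\in\mc R$ and $x\in U\cap r$. First, mark those
with $o(x)>o(r)$. There are at most $G$ of them on $r$, because some partial derivative of $f$
of order $o(r)$ vanishes at all these points but not identically on $r$. Second, if $o(r)=0$,
the zeros of $f$ cut $r$ into at most $G+1$ open intervals. Mark one point of $U$ in each
interval that contains one.

Now fix $x\in U$. If $o(x)=0$, each unmarked line through $x$ contains another point of $U$
in the component of $x$. Different lines give different points, so there are at most $t/2$
such lines. If $o(x)\ge1$, choose a partial derivative $\tilde f$ of $f$ of order $o(x)-1$
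whose gradient at $x$ is nonzero. An unmarked line $r$ through $x$ has $o(r)=o(x)$, so
$\tilde f$ vanishes on $r$. Its direction is therefore orthogonal to that gradient, and there
are at most $h\le t/2$ such lines.

Counting the marked incidences gives $t|U|/2\le(2G+1)|\mc R|$. Hence
\[
|U|\le C|\mc R|/t+C|\mc R|^{D/(D-1)}\,t^{-(D+1)/(D-1)},
\]
which implies \eqref{eq:rich}.

\emph{Case} (G). Put $\rho=\delta/(8\sqrt D)$. At most $(2\sqrt D\rho+1/L)M\le\delta M/2$
slopes lie within distance $\rho$ of a given proper affine subspace of $\R^{D-1}$. Call
$(\theta^1,\dots,\theta^D)$ \emph{transversal} if each $\theta^i$, $i\ge2$, has distance at
least $\rho$ from the affine hull of its predecessors. Then $|\Delta|\ge\rho^{D-1}$. Choosing
slopes one at a time, we see that the rays of $\mc R$ through any $x\in U$ supply at least
$(\delta M/2)^D$ transversal tuples.

Let $N_\theta$ be the number of rays of slope $\theta$ in $\mc R$. For a transversal tuple,
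let $T$ be the set of voxels that lie on a ray of $\mc R$ of each of its slopes. The image of
$T+[0,1]^D$ under $p_{\theta^i}$ has volume at most $3^{D-1}N_{\theta^i}$. Thus
$|T|\le C\delta^{-1}\prod_iN_{\theta^i}^{1/(D-1)}$. Summing over the tuples and using
concavity, we get
\[
(\delta M/2)^D|U|\le C\delta^{-1}\Big(\sum_\theta N_\theta^{1/(D-1)}\Big)^D
\le C\delta^{-1}M^D(|\mc R|/M)^{D/(D-1)}.
\]
Since $K=M^D$, this implies \eqref{eq:rich}.
\end{proof}

\begin{corollary}\label{cor:load}
Let $\delta_0\le1/2$. There is $C_1=C_1(D)\ge1$ such that every $S\subset V$ with $|S|=j$
satisfies
\begin{equation}\label{eq:load}
\sum_r\min\{|r\cap S|,J\}\ge\frac{Mj}4,\qquad
J=J(j):=\big\lceil C_1\big(1+M(j/K)^{1/D}\big)\big\rceil .
\end{equation}
\end{corollary}

\begin{proof}
Let $\mc R$ consist of the rays with more than $J$ points of $S$. Then $|\mc R|\le Mj/J$. By
\eqref{eq:rich}, the number of voxels on at least $M/2$ of these rays is at most
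\[
Cj\bigg(\frac1J+\Big(\frac{M^Dj}{J^DK}\Big)^{1/(D-1)}\bigg)\le\frac j2,
\]
provided $C_1$ is large. Every other point of $S$ lies on at least $M/2$ rays outside $\mc R$.
\end{proof}

\section{Co-Sparsity and Uniqueness}\label{sec:unique}

\subsection{A Necessary Number of Rays}
\begin{theorem}\label{thm:lower}
Let $2D\le k\le p$, and let $A$ be a ray matrix of width $w$ with
\[
m<\Big\lfloor\Big(\frac k{2D}\Big)^{1/D}\Big\rfloor\Big(\frac d{6+8w}\Big)^{D-1}
\]
rows. Then there are two different positive $\ell$-cosparse images with the same cosupport
and the same measurements.
\end{theorem}

\begin{proof}
Let $s=\lfloor(k/2D)^{1/D}\rfloor$, so that $1\le s\le d$. Let $q=\lfloor d/s\rfloor\ge d/(2s)$.
Then $V$ contains an array of $q^D$ disjoint cubes of side $s$.

Consider a row and its line. Divide the array into $q$ layers along the coordinate in which
the direction of the line is largest. Within one layer, each other coordinate varies by at
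most $s+4w$ on the support of the row. The support therefore meets at most $(3+4w)^{D-1}q$
cubes.

By averaging, some cube is met by at most $(3+4w)^{D-1}m/q^{D-1}<s^D$ rows. It supports a
vector $v\neq0$ with $Av=0$, which we scale so that $\|v\|_\infty<1$. This vector has at most
$2Ds^D\le k$ jumps. Take the images $\mathbf 1+v$ and $\mathbf 1-v$.
\end{proof}

\subsection{Uniqueness without Independence}
For a subspace $\mc W\subset\R^V$ and $T\subset V$, let $\mc W[T]$ consist of the vectors of
$\mc W$ supported in $T$. Given a support for each row, let $N(T)$ be the set of rows whose
support meets $T$.

\begin{proposition}\label{prop:rado}
Let the entries of $A$ on prescribed row supports be independent and have densities, and let
all other entries vanish. If
\begin{equation}\label{eq:hall}
\dim\mc W[T]\le|N(T)|\qquad\text{for all }T\subset V,
\end{equation}
then $A$ is almost surely injective on $\mc W$. If \eqref{eq:hall} fails, no matrix with these
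supports is injective on $\mc W$.
\end{proposition}

\begin{proof}
Necessity is clear. For sufficiency, let $\mc C_r$ be the set of functionals $v\mapsto v_x$ on
$\mc W$ with $x$ in the support of row $r$. By Rado's theorem \cite[\S11.2]{Ox}, the largest
number of linearly independent functionals that can be chosen from distinct sets $\mc C_r$
equals
\[
\min_{\mc R}\Big(|\mc R|+\dim\operatorname{span}\bigcup_{r\notin\mc R}\mc C_r\Big).
\]
Given $\mc R$, let $T$ be the set of voxels that no row outside $\mc R$ meets. Then
$N(T)\subset\mc R$, and the span has dimension $\dim\mc W-\dim\mc W[T]$. By \eqref{eq:hall},
the minimum is at least $\dim\mc W$. Thus some maximal minor of $A|_{\mc W}$ is a nonzero
polynomial in the entries of $A$, and it is almost surely nonzero.
\end{proof}

\begin{remark}
For full supports, \eqref{eq:hall} reads $\dim\mc W\le m$. Applied to $\mc W_\Lambda$ and
$\mc W_{\Lambda_1}+\mc W_{\Lambda_2}$, this is the count behind \eqref{eq:old}. For coordinate
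subspaces, \eqref{eq:hall} is the Hall condition used in \cite{KDXH,PS}.
\end{remark}

\begin{theorem}\label{thm:unique}
There is $c=c(D)>0$ with the following property. Let $A$ be a perturbed projection matrix of
type \textup{(L)} or \textup{(G)} with $\delta_0\le c$, and let $k\le cK$. Then, almost surely,
different $\ell$-cosparse images have different measurements.
\end{theorem}

\begin{proof}
The difference of two such images lies in one of finitely many spaces $\mc W_\Lambda$ with
$|\Lambda|\ge p-2k$. Deleting an edge creates at most one new component, so
$\dim\mc W_\Lambda\le2k+1\le3cK$. If $j=\dim\mc W_\Lambda[T]\geq1$, then $T$ contains a set $S$
of $j$ voxels. Since $M\ge1/c$, we have $J(j)\le M/4$ for small $c$. By \eqref{eq:load},
$|N(T)|\ge Mj/(4J)\ge j$. Now apply Proposition~\ref{prop:rado}.
\end{proof}

\section{Recovery by Linear Programming}\label{sec:LP}

\subsection{Main Result}
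\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $D$ and $\veps$, with the following property. Let $A$ be a
perturbed projection matrix of type \textup{(L)} or \textup{(G)}, and suppose that
\[
\delta_0\log^3n\le c,\qquad k\le cK.
\]
With probability at least $1-1/n$, all $u,\hat u\in\R^V$ with $\TV(\hat u)\le\TV(u)$ satisfy
\begin{equation}\label{eq:stable}
\|\hat u-u\|_2+\TV(\hat u-u)\le C\big(\sigma_k(u)+M^{-1/2}\|A(\hat u-u)\|_1\big).
\end{equation}
In particular, every $\ell$-cosparse $u$ is the unique solution of \eqref{eq:TV} with $b=Au$.
If $u\ge0$, this remains true under the constraint $u'\ge0$.
\end{theorem}

For noisy data with $\|Au-b\|_1\le\eta$, estimate \eqref{eq:stable} applies to any minimizer
$\hat u$ of $\TV$ subject to $\|A\hat u-b\|_1\le\eta$, and then $\|A(\hat u-u)\|_1\le2\eta$.

\begin{corollary}\label{cor:rate}
Let $2D\le k\le p$. Up to factors depending only on $D$, the least number of rows of a ray
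matrix of width $\sqrt D$ that distinguishes all $\ell$-cosparse images is
\[
k^{1/D}\,n^{1-1/D}.
\]
If $k\ge(\log n)^{3D(D-1)}$, the same holds for recovery by \eqref{eq:TV}. If
$k\ge(\log n)^{3D(D+1)}$, recovery at this rate is achieved by at most $Ck^{1/(D+1)}$ perturbed
lattice projections.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bounds, fix $\veps=0.1$ and a large
constant $C$. Take (G) with $L=\lceil Ck^{1/(D(D-1))}\rceil$, or, for the last assertion,
$\mc A_L$ with $L=\lceil Ck^{1/(D(D+1))}\rceil$. Then Theorem~\ref{thm:unique}, respectively
Theorem~\ref{thm:main}, applies, and $K$ is of order $k$. The rays are counted by
\eqref{eq:rays}.
\end{proof}

By \eqref{eq:rays} and Theorem~\ref{thm:lower}, uniqueness fails for $\mc A_L$ and for (G)
when $CK\le k\le p$. So the condition $k\le cK$ is sharp up to the constant. The next three
subsections prove Theorem~\ref{thm:main}.

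\subsection{Deterministic Estimates}
If $Q\subset\Z^D$ is a cube of side $s$ and $\bar v_Q$ is the mean of $v$ on $Q$, then
\begin{equation}\label{eq:poinc}
\sum_{x\in Q}|v_x-\bar v_Q|\le s\sum_{\text{edges }\{x,y\}\subset Q}|v_x-v_y|.
\end{equation}
Indeed, the left side is at most $s^{-D}\sum_{x,y\in Q}|v_x-v_y|$. Join $x$ to $y$ by changing
the coordinates in order. Each edge is then used by at most $s^{D+1}$ ordered pairs.

\begin{lemma}\label{lem:bdry}
For all $v\in\R^V$ and every realization of $A$,
\begin{equation}\label{eq:bdry}
\|\bar\nabla v\|_1\le3\TV(v)+\frac{2D}d\|v\|_1\le C\big(\TV(v)+M^{-1}\|Av\|_1\big).
\end{equation}
\end{lemma}

\begin{proof}
At either end of an axis-parallel line of $V$, the value of $|v|$ is at most the mean of $|v|$
on the line plus the variation of $v$ along it. Summation gives the first inequality. By
\eqref{eq:poinc}, $\|v-\bar v_V\mathbf 1\|_1\le d\TV(v)$. The column sums of $A$ lie in
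$[(1-\veps)M,2M]$, so adding up the entries of $Av$ yields
\[
(1-\veps)Mn|\bar v_V|\le\|Av\|_1+2Md\TV(v).
\]
Hence $\|v\|_1\le C(d\TV(v)+\|Av\|_1/M)$.
\end{proof}

We measure how strongly a vector concentrates on few voxels by the homogeneous quantity
\[
\|v\|_\phi=\max_{1\le j\le n}\frac{j\,v_j^*}{\phi(j/K)},\qquad
\phi(y)=\max\{y^\alpha,y^{1/3}\},\qquad\alpha=\frac1{2D+2}.
\]

\begin{lemma}\label{lem:holder}
Let $\omega=2/\alpha$. For $v\in\R^V$ and finitely supported $\eta\colon\Z^D\to\R$,
\[
|\la\eta,v\ra|\le C\|v\|_\phi\big(K^{-1/\omega}\|\eta\|_\omega+K^{-1/2}\|\eta\|_2\big).
\]
\end{lemma}

\begin{proof}
Let $\|v\|_\phi=1$ and $\omega'=\omega/(\omega-1)$. For $j\le K$ we have
$v_j^*\le j^{\alpha-1}K^{-\alpha}$. Since $(1-\alpha)\omega'<1$, these entries have
$\ell_{\omega'}$-norm at most $CK^{-1/\omega}$. For $j>K$ we have $v_j^*\le j^{-2/3}K^{-1/3}$,
so these entries have $\ell_2$-norm at most $CK^{-1/2}$. Apply H\"older's inequality to each
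part.
\end{proof}

For $X\ge2$ we define the deterministic set
\[
\mc K_X=\{v\in\R^V:\ \|\bar\nabla v\|_1\le1,\ \|v\|_\phi\le X\}.
\]
Until $X$ is fixed, no constant depends on it.

\subsection{Differences of Adjacent Rays}
We need the following standard facts, for which see \cite{BLM}. The letter $\chi$ always
denotes independent uniform signs, independent of everything else.
\begin{enumerate}
\item[(P1)] \emph{Hoeffding's inequality.} A sum of at most $N$ independent centred variables
with values in $[-1,1]$ exceeds $t\sqrt N$ in modulus with probability at most $2e^{-t^2/2}$.
\item[(P2)] \emph{Symmetrization and contraction.} Let $Y_1,\dots,Y_N$ be independent bounded
random linear functionals, $\mc K$ a bounded set, and $\psi$ a $1$-Lipschitz function with
$\psi(0)=0$. Then $Z=\sup_{v\in\mc K}\sum_i\big(\E\psi(Y_i(v))-\psi(Y_i(v))\big)$ satisfies
$\E Z\le2\,\E\sup_{v\in\mc K}\sum_i\chi_iY_i(v)$.
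\item[(P3)] \emph{Bounded differences.} If moreover $0\le\psi\le\tau$, then
$\Pr(Z>\E Z+t)\le e^{-2t^2/(N\tau^2)}$.
\end{enumerate}

For each projection there is a coordinate unit vector $e$ such that translation by $e$
permutes its rays and has only infinite orbits. In (L), take $e$ not parallel to $a$. In (G),
take $e=e_1$. We may therefore split all rays, once and for all, into disjoint \emph{pairs}
$\pi=(r,r+e)$. We identify a pair with the union of its two rays. Every voxel lies in exactly
$M$ pairs. With $(Av)_r=0$ for rays that miss $V$, put
\begin{equation}\label{eq:Y}
Y_\pi(v)=(Av)_{r+e}-(Av)_r
=\sum_{x\in r}(v_{x+e}-v_x)+\veps\sum_{x\in\pi\cap V}g_{\pi x}v_x .
\end{equation}
Here $g_{\pi x}$ equals $g_{r+e,x}$ or $-g_{rx}$, so these variables are again independent and
uniform on $[-1,1]$. The functionals $Y_\pi$ are independent, and
$\sum_\pi|Y_\pi(v)|\le\|Av\|_1$.

\begin{lemma}\label{lem:small}
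Let $\tau>0$ and $\psi_\tau(y)=\min\{|y|,\tau\}$. If $v$ is a fixed vector with
$\sum_{x\in\pi}v_x^2\ge\tau^2$, then $\E\psi_\tau(Y_\pi(v))\ge\veps\tau/72$.
\end{lemma}

\begin{proof}
The variable $H=\sum_xg_{\pi x}v_x$ is symmetric, with $\E H^2\ge\tau^2/3$ and
$\E H^4\le3(\E H^2)^2$. By the Paley--Zygmund inequality, $H^2\ge\frac12\E H^2$ with
probability at least $1/12$. So with probability at least $1/24$, we have $|H|\ge\tau/3$ and
the two sums in \eqref{eq:Y} do not have opposite signs. In that case
$|Y_\pi(v)|\ge\veps\tau/3$.
\end{proof}

The next bound is the central one. It contains no factor depending on $n$, and it grows only
logarithmically in $X$.

\begin{lemma}\label{lem:width}
Let $\delta_0\log^3n\le1$, $X\ge2$ and $\mu\ge1$. Every set $\Pi$ of at most $\mu K$ pairs
satisfies
\[
\E\sup_{v\in\mc K_X}\sum_{\pi\in\Pi}\chi_\pi Y_\pi(v)\le C\sqrt M\,\log^{3/2}(\mu X).
\]
\end{lemma}

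\begin{proof}
Let $\nu(x)\le M$ be the number of pairs of $\Pi$ that contain $x$. Attach each edge of $\Z^D$
that meets $V$ to one of its endpoints in $V$. On all other edges $\bar\nabla v$ vanishes. By
\eqref{eq:Y},
\[
\sum_{\pi\in\Pi}\chi_\pi Y_\pi(v)=\la\zeta,\bar\nabla v\ra+\veps\la\xi,v\ra,\qquad
\xi_x=\sum_{\pi\in\Pi,\ \pi\ni x}\chi_\pi g_{\pi x}.
\]
A pair contributes to $\zeta$ only on edges that it contains. So on an edge attached to $x$,
the value of $\zeta$ is a sum of at most $\nu(x)$ independent signs. By symmetry, the products
$\chi_\pi g_{\pi x}$ are independent and uniform on $[-1,1]$.

\emph{Step 1: one level of $\nu$.} Let $U\subset V$ and $\kappa>0$ with $\nu\le\kappa^2$ on $U$.
Let $\xi^U$ and $\zeta^U$ be the restrictions of $\xi$ to $U$ and of $\zeta$ to the edges
attached to $U$, extended by zero. We claim that
\begin{equation}\label{eq:level}
\E\sup_{v\in\mc K_X}\big(|\la\zeta^U,\bar\nabla v\ra|+|\la\xi^U,v\ra|\big)
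\le C\kappa\log^{3/2}\big(X+X|U|/K\big).
\end{equation}
Divide $\xi^U$ and $\zeta^U$ by $\kappa$, and keep their names. Put
\[
s=\lceil\log_2(X+X|U|/K)\rceil,\qquad T=2\sqrt{\omega s},
\]
and let $\beta\in\{2,\omega\}$. By (P1), each entry of $\zeta^U$ has tails bounded by
$2e^{-t^2/2}$. So does $\gamma_Q=|Q|^{-1/2}\sum_{x\in Q}\xi^U_x$ for each cube $Q$. By the
Cauchy--Schwarz inequality, any variable $\gamma$ with such tails satisfies
\begin{equation}\label{eq:tail}
\E|\gamma|^\beta1_{\{|\gamma|>T\}}\le Ce^{-T^2/4}\le Ce^{-\beta s}.
\end{equation}

Let $\zeta'$ retain the entries of $\zeta^U$ of modulus greater than $T$. For $v\in\mc K_X$,
\[
|\la\zeta^U,\bar\nabla v\ra|\le T+|\la\bar\nabla^\top\zeta',v\ra|.
\]
At most $2D|U|$ edges are attached to $U$, and $\bar\nabla^\top$ has norm at most $2D$ on
$\ell_\beta$. Hence $\E\|\bar\nabla^\top\zeta'\|_\beta^\beta\le C|U|e^{-\beta s}$.

Let $P_i$ denote averaging over the dyadic cubes of side $2^i$ in $\Z^D$, so that $P_0=I$. Then
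\[
\la\xi^U,v\ra=\la P_s\xi^U,v\ra+\sum_{i=0}^{s-1}\la P_i\xi^U,(I-P_{i+1})v\ra .
\]
On a dyadic cube $Q$ of side $2^i$ we have $P_i\xi^U=2^{-iD/2}\gamma_Q$. Let $\eta_i$ be the
part of $P_i\xi^U$ on the cubes with $|\gamma_Q|>T$. The remaining part is bounded by
$2^{-i}T$, because $D\ge2$. By \eqref{eq:poinc}, $\|(I-P_{i+1})v\|_1\le2^{i+1}$. Therefore
\[
|\la\xi^U,v\ra|\le2sT+|\la P_s\xi^U,v\ra|+\sum_{i=0}^{s-1}|\la(I-P_{i+1})\eta_i,v\ra|.
\]
At most $|U|$ cubes of a given size meet $U$, and $|Q|^{1-\beta/2}\le1$. So \eqref{eq:tail}
gives $\E\|(I-P_{i+1})\eta_i\|_\beta^\beta\le C|U|e^{-\beta s}$. Summing over the cubes of side
$2^s$ and using (P1), we also get
\[
\E\|P_s\xi^U\|_\beta^\beta\le C\sum_Q|Q|^{1-\beta}|Q\cap U|^{\beta/2}
\le C\sum_Q|Q|^{-\beta/2}|Q\cap U|\le C|U|2^{-\beta s}.
\]
Apply Lemma~\ref{lem:holder} and Jensen's inequality to each remaining inner product. The left
side of \eqref{eq:level}, divided by $\kappa$, is then at most
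\[
(2s+1)T+CX(1+|U|/K)\big((s+1)e^{-s}+2^{-s}\big)\le Cs^{3/2}.
\]
This proves \eqref{eq:level}.

\emph{Step 2: summing the levels.} For the integers $i\ge0$ with $4^{-i-1}\ge\delta_0$, let
\[
U_i=\{x\in V:\ 4^{-i-1}M<\nu(x)\le4^{-i}M\}.
\]
Proposition~\ref{prop:rich}, applied to the at most $2\mu K$ rays in $\Pi$, gives
$|U_i|\le C4^{i(D+1)}\mu^2K$. On the rest of $V$ we have $\nu\le4\delta_0M$. Adding up
\eqref{eq:level} over these sets bounds the expectation in the lemma by
\[
C\sqrt M\sum_{i\ge0}2^{-i}\big(i+\log(\mu X)\big)^{3/2}
+C\sqrt{\delta_0M}\,\log^{3/2}(X+Xn).
\]
As $\delta_0\log^3n\le1$, both terms are at most $C\sqrt M\log^{3/2}(\mu X)$.
\end{proof}

\subsection{The Nullspace Condition}
\begin{proposition}\label{prop:nsp}
If $\delta_0\log^3n\le c$, then with probability at least $1-1/n$,
\begin{equation}\label{eq:nsp}
\|v\|_\phi\le C\big(\TV(v)+M^{-1/2}\|Av\|_1\big)\qquad\text{for all }v\in\R^V.
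\end{equation}
\end{proposition}

\begin{proof}
Let $X\ge2$ be a constant to be fixed at the end, and put $\lambda_j=X\phi(j/K)/j$.

\emph{Step 1: the good event.} For integers $1\le t\le j\le n$, put $\tau=\lambda_j\sqrt t$ and
$s=\lceil j/t\rceil\le2j/t$. For $F\in V^s$, let $\Pi(F)$ be the set of pairs that contain an
entry of $F$. Then $|\Pi(F)|\le Ms$. Write $\Psi_{\pi,\tau}$ for the deterministic function
$v\mapsto\E\psi_\tau(Y_\pi(v))$. We use (P2), (P3) and Lemma~\ref{lem:width} with
$\mu=1+2Mj/(tK)$, together with $\log^{3/2}(\mu X)\le C\mu^{1/12}\log^{3/2}X$. With probability
at least $1-n^{-4s}$, all $v\in\mc K_X$ satisfy
\begin{equation}\label{eq:good}
\sum_{\pi\in\Pi(F)}\Psi_{\pi,\tau}(v)\le\|Av\|_1
+C\sqrt M\,\mu^{1/12}\log^{3/2}X+\tau s\sqrt{2M\log n}.
\end{equation}
There are at most $n^2$ choices of $(j,t)$, and $n^s$ choices of $F$ for each. So
\eqref{eq:good} holds for all of them with probability at least $1-1/n$. We work on this event
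and claim that
\begin{equation}\label{eq:claim}
\|v\|_\phi\le X\max\{\|\bar\nabla v\|_1,\ M^{-1/2}\|Av\|_1\}\qquad\text{for all }v.
\end{equation}
By Lemma~\ref{lem:bdry}, this implies \eqref{eq:nsp}.

\emph{Step 2: pairs with many large entries.} Suppose that $v$ violates \eqref{eq:claim}, and
scale it so that $\|v\|_\phi=X$. Then $v\in\mc K_X$ and $\|Av\|_1\le\sqrt M$. Moreover,
$v_j^*=\lambda_j$ for some $j$. Let $S$ be a set of $j$ voxels on which $|v|\ge\lambda_j$. Let
$N_t$ be the number of pairs that contain at least $t$ points of $S$.

Fix $t\le j$, and draw the $s$ entries of $F$ independently and uniformly from $S$. Each of
these $N_t$ pairs is missed with probability at most $(1-t/j)^s\le1/e$. So for some $F$, at
least $N_t/2$ of them belong to $\Pi(F)$. Each has $\sum_{x\in\pi}v_x^2\ge\tau^2$.
Lemma~\ref{lem:small} and \eqref{eq:good} now give
\begin{equation}\label{eq:Nt}
N_t\le\frac{C\sqrt M\log^{3/2}X}{\lambda_j\sqrt t}
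\bigg(1+\Big(\frac{Mj}{tK}\Big)^{1/12}\bigg)+\frac{Cj}t\sqrt{M\log n}.
\end{equation}

\emph{Step 3: comparison with the geometry.} Put $y=j/K$ and $J=J(j)$. By
Corollary~\ref{cor:load},
\[
\frac{Mj}4\le\sum_\pi\min\{|\pi\cap S|,2J\}=\sum_{t=1}^{\min\{j,2J\}}N_t .
\]
Since $J\ge My^{1/D}$, we have $Mj/(JK)\le\max\{1,y\}$. Summing \eqref{eq:Nt} therefore yields
\[
\frac{Mj}4\le\frac{C\sqrt{MJ}\,\max\{1,y\}^{1/12}\log^{3/2}X}{\lambda_j}
+Cj\sqrt M\log^{3/2}n .
\]
For small $c$ the last term is at most $Mj/8$, because $M\ge1/\delta_0\ge c^{-1}\log^3n$. Hence
\[
X\phi(y)=j\lambda_j\le C\sqrt{J/M}\,\max\{1,y\}^{1/12}\log^{3/2}X .
\]
Now $J/M\le C(1/M+y^{1/D})$ and $1/M\le K^{-1/(D+1)}\le y^{1/(D+1)}$. Thus
$\sqrt{J/M}\le Cy^\alpha$ if $y\le1$, and $\sqrt{J/M}\le Cy^{1/4}$ if $y\ge1$. In both cases we
arrive at
\[
X\le C_2\log^{3/2}X,
\]
where $C_2$ depends only on $D$ and $\veps$. Fixing $X$ so large that this inequality is false
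proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:nsp}, and let $v=\hat u-u$. Let $\Gamma\subset E$ with $|\Gamma|\le k$ attain
$\sigma_k(u)$. Its edges have at most $2k\le K$ endpoints. So if $c$ is small,
\begin{equation}\label{eq:quarter}
\|(\nabla v)_\Gamma\|_1\le2D\sum_{j\le2k}v_j^*\le C(k/K)^\alpha\|v\|_\phi
\le\tfrac14\big(\TV(v)+M^{-1/2}\|Av\|_1\big).
\end{equation}
From $\TV(u+v)\le\TV(u)$ and the triangle inequality,
\begin{equation}\label{eq:cone}
\TV(v)\le2\|(\nabla v)_\Gamma\|_1+2\sigma_k(u).
\end{equation}
Together these give $\TV(v)\le4\sigma_k(u)+M^{-1/2}\|Av\|_1$. Finally,
$v_j^*\le j^{-2/3}\|v\|_\phi$ for all $j$, so $\|v\|_2\le C\|v\|_\phi$. Another use of
\eqref{eq:nsp} completes the proof of \eqref{eq:stable}.
\end{proof}

\begin{remark}
Since $\TV(v)\le2D\|v\|_1$, estimate \eqref{eq:nsp} also gives the ordinary nullspace property
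of order $cK$. So $\ell_1$-minimization recovers all $cK$-sparse images from the same matrices.
\end{remark}

\subsection{Unperturbed Line Sums}
If individual lines may be selected, the weights can be dropped at the price of one logarithm.
The counting step below is the unique-neighbour argument known from expander matrices
\cite{BGIKS}.

\begin{theorem}\label{thm:binary}
For $1\le k\le p$ there is a set of at most $C(D)\,k^{1/D}n^{1-1/D}\log n$ lattice lines whose
binary incidence matrix $A$ recovers every $\ell$-cosparse image by \eqref{eq:TV}.
\end{theorem}

\begin{proof}
Put $\gamma=1/(16D+24)$. Choose $L\le Ck^{1/D}$ such that $M=|\mc A_L|\ge k/\gamma$. Let
$V^+=\{-1,\dots,d-1\}^D$, and let $\mc L$ be the set of rays with directions in $\mc A_L$ that
meet $V^+$. Then $|\mc L|\le CLMd^{D-1}$. For $z\in\R^{V^+}$ write $z(r)=\sum_{x\in r}z_x$.

Let $S\subset V^+$ with $|S|\le k$, and consider the lines of $\mc L$ that contain exactly one
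point of $S$. A point of $S$ lies on at least $M-k$ of them, and any other point on at most
$k$. Hence
\begin{equation}\label{eq:pop}
\sum_{r\in\mc L}|z(r)|\ge M\|z_S\|_1-k\|z\|_1 .
\end{equation}

Select each line independently with probability $\rho=\min\{1,C_3M^{-1}\log n\}$, and let
$I_r\in\{0,1\}$ indicate whether $r$ is selected. Put
\[
Z=\sup_{\|z\|_1\le1}\sum_r(\rho-I_r)|z(r)|\ \ge0 .
\]
If $\rho=1$, then $Z=0$. Otherwise, (P2) and Bernstein's inequality \cite{BLM} give
\[
\E Z\le2\,\E\max_{x\in V^+}\Big|\sum_{r\ni x}\chi_rI_r\Big|
\le C\big(\sqrt{\rho M\log n}+\log n\big)\le\gamma\rho M/3,
\]
if $C_3=C_3(D)$ is large. By Markov's inequality, some selection has $Z\le\gamma\rho M$ and at
most $3\rho|\mc L|$ lines. Fix it. By \eqref{eq:pop}, every $z$ whose sums vanish on all
selected lines satisfies $\|z_S\|_1\le2\gamma\|z\|_1$ whenever $|S|\le k$.

Let $A$ measure $r,r+e_1,\dots,r+e_D$ for each selected line $r$, and also the $d^{D-1}$ lines
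through $V$ parallel to $e_1$. The number of rows is as claimed. Let $Av=0$. Each function
$x\mapsto v_{x+e_i}-v_x$ is supported in $V^+$ and has zero sum on the selected lines. Also,
$v$ has mean zero, so \eqref{eq:poinc} and the first inequality of \eqref{eq:bdry} give
$\|\bar\nabla v\|_1\le(2D+3)\TV(v)$. For $|\Gamma|\le k$ we conclude that
\[
\|(\nabla v)_\Gamma\|_1\le2\gamma\|\bar\nabla v\|_1\le\tfrac14\TV(v).
\]
If $u$ is $\ell$-cosparse and $\TV(u+v)\le\TV(u)$, then \eqref{eq:cone} forces $\TV(v)=0$.
Since $v$ has mean zero, $v=0$.
\end{proof}

\section{Conclusion}\label{sec:concl}
In terms of the relative sparsity $k/n$, the worst-case sampling rate $m/n$ of tomography has
order $(k/n)^{1/D}$. In the range of Theorem~\ref{thm:main}, three thresholds agree up to
constants for the perturbed matrices built from $\mc A_L$ or (G): uniqueness with known
cosupport, uniqueness with unknown cosupport, and stable recovery by linear programming. The
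images that force this rate have all their jumps in one small cube. There is thus no conflict
with the better behaviour observed in \cite{DPSS} for random ellipsoids.

The results have two limitations. The constants are not optimized, and Theorem~\ref{thm:main}
needs at least of order $\log^3n$ projections, so it gives no numerical threshold for three to
eight views. Also, its proof uses the random weights. We do not know whether unperturbed line
sums attain the rate without the logarithm in Theorem~\ref{thm:binary}.

\end{document}
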